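# A SHORT PROOF THAT SELF-CONSISTENT FLOW MATCHING CONTROLS INVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Invariant Measure Generator trains a flow model on short physical evolutions of its own samples. Its main theorem states that the training gradient is proportional to the gradient of an upper bound on the squared invariance residual, at any physical time. The existing proof follows the flow of the marginal velocity and needs that flow to reproduce the interpolation laws. In general, this is a uniqueness theorem for a continuity equation. We give a proof that uses neither this flow nor a continuity equation. The marginal velocity enters only through the defining property of conditional expectation, which yields both the distance bound and the gradient identity. One chain of triangle inequalities then reaches every physical time. The argument removes a hypothesis and recovers the original constant.

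## 1 INTRODUCTION

A sampler of stationary states should produce a distribution that the dynamics leave unchanged. The Invariant Measure Generator (IMG) of Anonymous (2027) pursues this goal by regression. It advances samples from a frozen copy of the model for a short random duration and fits the model to the results by flow matching. Theorem 1 of that paper links this regression to invariance at all times.

The original proof introduces an auxiliary ordinary differential equation (ODE), driven by the marginal velocity. It assumes that this ODE has a well-defined flow, and it uses without proof that the flow has the same time marginals as the linear interpolation. However, the marginal velocity is a conditional expectation and need not be continuous. Identifying the marginals of its flow is the deepest step of the argument, although the conclusion never mentions that flow. Can the theorem be proved without it?

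We compare the model directly with the interpolation. At a given generative time, we couple their positions optimally, revealing only the position of the interpolation. Its velocity then averages to the marginal velocity in the first-order change of the distance.

This note makes two simplifications. **(1)** The auxiliary flow and its marginal-preservation theorem are replaced by an orthogonality relation that the gradient identity already requires. **(2)** The three successive estimates that pass from short to arbitrary physical times become a single chain, averaged once at the end.

## 2 RELATED WORK

Wasserstein bounds for flow matching usually couple the learned flow with the flow of the marginal velocity. Albergo & Vanden-Eijnden (2023, Proposition 3) do so for uniformly Lipschitz models. Benton et al. (2024, Theorem 1) allow time-dependent Lipschitz constants. Gao & Jiao (2026, Lemma 3.3 and Proposition 3.4) construct the marginal flow and then apply a one-sided bound. The inequality in the first part of our proof is of this known type, but its derivation needs only the learned flow.

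A second line of work justifies the marginal flow itself. Liu et al. (2023, Theorem 3.3) prove marginal preservation through the continuity equation, assuming that the ODE is uniquely solvable. Mena et al. (2025, Theorem 1) deduce it from the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). Hertrich et al. (2025) exhibit couplings for which unique solvability fails. We use none of these results.

Differentiating a Wasserstein distance along an optimal coupling is a classical idea (Ambrosio et al., 2008, Theorem 8.4.7), developed for random velocities by Cavagnari et al. (2023). Alfonsi et al. (2015, Remark 3.1) point out, for Euler schemes, that this approach places a conditional expectation inside the error term. We borrow the idea and prove the one inequality we need. Comparing two shifted targets and subdividing physical time are ideas of Anonymous (2027), whose proof is the only earlier one of the full theorem that we know. The gradient identity is the usual one for conditional flow matching (Lipman et al., 2023).

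## 3 BACKGROUND

### 3.1 Dynamics and Wasserstein Distance

Let $\Phi^t$ be the physical flow on $\mathcal X\subseteq\mathbb R^d$, and let $\mathcal P_t\mu=(\Phi^t)_\sharp\mu$, so that $\mathcal P_r\mathcal P_s=\mathcal P_{r+s}$. For a random vector $Z$, write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The distance $W_2(\mu,\nu)$ is the infimum of $\|X-Y\|$ over couplings of $X\sim\mu$ and $Y\sim\nu$.

On laws with finite second moments, $W_2$ is a metric and the infimum is attained (Villani, 2009, Chapters 4 and 6). Applying $\Phi^r$ to both members of a coupling gives

$$W_2(\mathcal P_r\mu,\mathcal P_r\nu)\le \operatorname{Lip}(\Phi^r)\,W_2(\mu,\nu).\tag{1}$$

We also use Lebesgue's differentiation theorem: the indefinite integral of an integrable Hilbert-space-valued function has that function as its derivative almost everywhere (Diestel & Uhl, 1977, Chapter II).

### 3.2 Self-Consistent Flow Matching

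The model solves $\dot x_\tau=v_\theta(\tau,x_\tau)$ on $[0,1]$ with $x_0\sim\pi$, and $q_\theta$ is the law of $x_1$. Fix target parameters $\bar\theta$. Given a physical duration $s$, draw $u_0\sim\pi$ and $u_1\sim\mathcal P_sq_{\bar\theta}$ independently, and put

$$V=u_1-u_0,\qquad u_\tau=u_0+\tau V,\qquad w^s_\tau(u)=\mathbb E[V\mid u_\tau=u].$$

With $\mathbb E_s$ denoting the average over $s\sim\mathcal U(0,\Delta T)$, the marginal and self-consistency losses are

$$
\begin{aligned}
\mathcal L^s_{\rm FM}(\theta;\bar\theta)&=\int_0^1\|v_\theta(\tau,u_\tau)-w^s_\tau(u_\tau)\|^2\,d\tau,\\
\mathcal L_{\rm SC}(\theta;\bar\theta)&=\mathbb E_s\int_0^1\|v_\theta(\tau,u_\tau)-V\|^2\,d\tau .
\end{aligned}\tag{2}
$$

## 4 METHOD

Fix $s$ and $\tau$. Let $Z$ be a square-integrable function of $u_\tau$ and of auxiliary randomness independent of $(u_0,u_1)$. Conditioning on $u_\tau$ and that randomness gives

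$$\mathbb E\langle Z,V\rangle=\mathbb E\langle Z,w^s_\tau(u_\tau)\rangle.\tag{3}$$

We apply this relation twice. Taking $Z$ to be an optimal transport displacement gives the distance bound. Taking $Z$ to be the velocity mismatch gives the gradient identity.

**Theorem 1** (Anonymous, 2027, with no assumption on the flow of $w^s$)**.** *Fix $\bar\theta$ and $\Delta T>0$. Suppose that the physical and model flows are well defined and that the laws involved have finite second moments. Suppose that $\operatorname{Lip}(\Phi^r)\le e^{\kappa r}$ for all $r\ge0$, where $\kappa\ge0$, and that $v_\theta(\tau,\cdot)$ is $L$-Lipschitz for all $\tau$ and $\theta$. Let the losses be finite and differentiable in $\theta$. For $t>0$, set*

$$n=\lceil 2t/\Delta T\rceil,\qquad C_t=8n^2e^{2\kappa t+2L},\qquad \mathcal L^t_{\rm bound}=C_t\,\mathbb E_s\mathcal L^s_{\rm FM}.$$

*Then, for every $\theta$,*

$$W_2^2(q_\theta,\mathcal P_tq_\theta)\le\mathcal L^t_{\rm bound}(\theta;\bar\theta),\tag{4}$$

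$$\nabla_\theta\mathcal L^t_{\rm bound}(\theta;\bar\theta)=C_t\,\nabla_\theta\mathcal L_{\rm SC}(\theta;\bar\theta).\tag{5}$$

The proof is in Appendix A. Appendix A.1 recovers the finer constant of the original proof, and Appendix A.2 covers inexact advancement.

## 5 RESULTS

**Comparison of the proofs.** Table 1 lists what each argument needs. Both also use Grönwall's inequality and the metric properties of $W_2$.

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2027) | This note |
|---|---|---|
| Flow of $w^s$ | Assumed to exist | Not used |
| Marginal preservation | Used without proof | Not used |
| Coupling | Two ODEs with a common start | Optimal coupling at one time, and Eq. (3) |
| Arbitrary physical times | Shift estimate, Minkowski's inequality, telescoping | One chain, then an average |
| Gradient identity | Eq. (3) | Eq. (3) |

**The removed step can fail.** Take $d=1$, $\Phi^t(x)=x+t$, $v_\theta\equiv\theta$ and $\bar\theta=0$. Let $\pi$ be uniform on $\{-1,1\}$. For $0<\tau<1/2$, the interpolation takes the four values $\tau s\pm1$ and $\tau s\pm(1-2\tau)$. No map sends a two-point law to a four-point law, so no flow reproduces the interpolation laws. All hypotheses of Theorem 1 as stated here still hold.

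## 6 CONCLUSION

The invariance guarantee for IMG follows from the orthogonality of conditional expectation, a scalar differential inequality and the triangle inequality. The marginal velocity serves only as a regression target, so its ODE never has to be solved.

## 7 LIMITATIONS AND FUTURE WORK

The theorem belongs to Anonymous (2027), and our contribution is a more economical proof assembled from classical ideas. For Gaussian priors, the marginal velocity is smooth for $0<\tau<1$. In that case the step we remove can also be justified by characteristics and endpoint limits, without the superposition principle. Like the original, our argument requires global Lipschitz bounds and frozen targets. It does not address convergence of training or the selection of an invariant measure.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## A PROOF OF THEOREM 1

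*Proof.* Abbreviate

$$q=q_\theta,\quad v_\tau=v_\theta(\tau,\cdot),\quad \nu_s=\mathcal P_sq_{\bar\theta},\quad f(s)=W_2(q,\nu_s),\quad \ell(s)=\mathcal L^s_{\rm FM}(\theta;\bar\theta).$$

**Part 1: The model is close to each target.** Fix $s$ with $\ell(s)<\infty$, and define

$$D(\tau)=W_2(\operatorname{Law}x_\tau,\operatorname{Law}u_\tau),\qquad m(\tau)=\|v_\tau(u_\tau)-w^s_\tau(u_\tau)\|.$$

Then $D(0)=0$, $D(1)=f(s)$ and $\int_0^1m^2=\ell(s)$.

We first check that we may differentiate. Comparing $v_\tau(y)$ with $v_\tau(u_\tau)$ and taking expectations gives $|v_\tau(y)|\le g(\tau)+L|y|$, where $g(\tau)=m(\tau)+\|V\|+L\|u_\tau\|$ is integrable. This linear growth keeps $\|x_\tau\|$ bounded and makes $\|v_\tau(x_\tau)\|$ integrable. Hence $x$, like $u$, is an indefinite integral in $L^2$, and $D$ is absolutely continuous by the triangle inequality. For almost every $\tau\in(0,1)$, therefore, $D'(\tau)$ exists and $x$ has $L^2$ derivative $v_\tau(x_\tau)$.

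Fix such a $\tau$. Using fresh randomness, draw $x_\tau$ given $u_\tau$ from an optimal coupling of their laws, and continue it by the model ODE. This leaves the law of $(x_\sigma)_{\sigma\ge\tau}$ unchanged. The displacement $Z=x_\tau-u_\tau$ satisfies $\|Z\|=D(\tau)$ and Eq. (3). As $h\downarrow0$,

$$D(\tau+h)^2\le\|x_{\tau+h}-u_{\tau+h}\|^2=D(\tau)^2+2h\,\mathbb E\langle Z,v_\tau(x_\tau)-V\rangle+o(h).$$

By Eq. (3), Cauchy–Schwarz and the Lipschitz bound,

$$DD'\le\mathbb E\langle Z,v_\tau(x_\tau)-w^s_\tau(u_\tau)\rangle\le D\,(LD+m).$$

If $D(\tau)=0$, then $\tau$ is an interior minimum and $D'(\tau)=0$. Thus $D'\le LD+m$ almost everywhere, which integrates to

$$\boxed{f(s)\le\int_0^1e^{L(1-\tau)}m(\tau)\,d\tau\le e^L\sqrt{\ell(s)}.}\tag{6}$$

**Part 2: Two targets control the residual.** Let $a=t/n\le\Delta T/2$ and $s\in[0,\Delta T/2]$. Join $q$ to $\mathcal P_tq$ by the chain

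$$q,\quad \nu_{s+a},\quad \mathcal P_aq,\quad \nu_{s+2a},\quad \mathcal P_{2a}q,\quad\dots,\quad \nu_{s+na},\quad \mathcal P_tq.$$

Since $\nu_{s+ja}=\mathcal P_{(j-1)a}\nu_{s+a}=\mathcal P_{ja}\nu_s$, the links are alternately the pairs $(q,\nu_{s+a})$ and $(\nu_s,q)$, each evolved for a time at most $t$. Eqs. (1) and (6) give

$$\boxed{W_2^2(q,\mathcal P_tq)\le n^2e^{2\kappa t}\big(f(s+a)+f(s)\big)^2\le\frac{C_t}{4}\big(\ell(s+a)+\ell(s)\big).}\tag{7}$$

Average over $s\in[0,\Delta T/2]$. Each of $s$ and $s+a$ ranges over half of $[0,\Delta T]$, so each loss term has average at most $\frac{2}{\Delta T}\int_0^{\Delta T}\ell$. This proves Eq. (4).

Finally, Eq. (3) with $Z=v_\tau(u_\tau)-w^s_\tau(u_\tau)$ cancels the cross term in the expansion of $\mathcal L_{\rm SC}$, leaving

$$\mathcal L_{\rm SC}=\mathbb E_s\,\ell(s)+\mathbb E_s\int_0^1\|V-w^s_\tau(u_\tau)\|^2\,d\tau.$$

The second summand is finite and does not involve $\theta$. Differentiating proves Eq. (5). □

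### A.1 The original constant

The same argument gives the constant of Anonymous (2027) if the exponentials are not rounded up. Put

$$b=e^{\kappa a},\qquad G=\sum_{j=0}^{n-1}b^j,\qquad c=\int_0^1e^{2L(1-\tau)}\,d\tau.$$

The first inequality in Eq. (6) gives $f^2\le c\,\ell$. The chain has length at most $G\,(f(s+a)+bf(s))$. Applying $(y+bz)^2\le(1+b)(y^2+bz^2)$ and averaging proves the theorem with $C_t=2c\,(1+b)^2G^2$, which is the original value.

### A.2 Inexact physical advancement

Part 1 does not depend on how $u_1$ was produced. Suppose that the targets come from an approximate map $\widehat\Phi^s$, with marginal loss $\widehat\ell(s)$. Let $\varepsilon(s)=\|\widehat\Phi^s(\bar u)-\Phi^s(\bar u)\|$ for $\bar u\sim q_{\bar\theta}$, and assume that it is finite. Eq. (6) for the approximate target and the triangle inequality give $f(s)^2\le2e^{2L}\widehat\ell(s)+2\varepsilon(s)^2$. Inserting this in the first inequality of Eq. (7) and averaging yields

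$$W_2^2(q_\theta,\mathcal P_tq_\theta)\le16n^2e^{2\kappa t}\;\mathbb E_s\!\left[e^{2L}\,\widehat\ell(s)+\varepsilon(s)^2\right].$$

The chain uses only the exact dynamics, so the maps $\widehat\Phi^s$ need not form a semigroup.
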